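\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vt}{\vartheta}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\KB}{\mathrm{KB}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Stein's Paradox for Portfolio-Consumption Choices]{Stein's Paradox for Portfolio-Consumption Choices with Habit Formation and Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

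\begin{abstract}
A power utility investor with an addictive linear habit consumes continuously in a Gaussian market. The hidden drift depends linearly on $d$ unknown parameters, with full rank at the initial time. She observes prices and an unbiased Gaussian estimate of the parameters. The standard policy starts the Kalman--Bucy filter from this estimate. For relative risk aversion $\gamma>1$, we prove that another policy has higher expected utility at every value of the parameters if and only if $d>2\gamma+4$. For $\gamma>1$ we also show that every undominated policy with finite expected utility is a generalized Bayes policy, and that a prior with Lipschitz log-density gives an undominated policy exactly when an explicit diffusion is recurrent. With constant drifts, the gain in wealth terms can be exponential in $d$. For $\gamma<1$, the standard policy is dominated in every dimension, provided that its value is finite.
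\end{abstract}

\maketitle

\section{Introduction}
Linear habit formation is a standard way to let past consumption affect present utility, see \cite{Con,DZ,SS}. Filtering is the standard way to recognize that expected returns cannot be observed, see \cite{Lak,Bren,BS,BDL}. Yu \cite{Yu} combined the two and found the optimal policy of a power utility investor in closed form. Like the other solutions in this literature, his policy is optimal for a given prior on the drift.

In applications the prior is usually an estimate together with its standard error, as in \cite{Bren,Bar}. The policy is then a statistical procedure, which turns the estimate and the subsequent prices into consumption. The least one can ask of it is to be \emph{undominated}: no other policy using the same data should do at least as well for every true drift, and better for some. The mean of a Gaussian sample fails this test in dimension three and above, by Stein's paradox \cite{St56}. We ask when the optimal policies of the partial observations literature pass it.

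We work in a Gaussian market whose drift depends linearly on $d$ unknown parameters, with full rank at time zero. The volatility and the habit coefficients are known and deterministic, and the relative risk aversion is $\gamma\neq1$. The model of \cite{Yu} is a case with $d=1$. We make three contributions.

First, we find the critical dimension. For $\gamma>1$, the Kalman--Bucy policy is undominated if and only if
\[
d\le 2\gamma+4 .
\]
An investor with $\gamma=3$ can thus estimate ten risk premia in the usual way, but with eleven there is a policy that she prefers whatever the premia are. The threshold does not depend on the horizon, the habit, the precision of the estimate or the dynamics of the hidden drift. The better policy is constructed explicitly. With constant drifts it can be chosen so that, at drifts of bounded size, it is worth an exponentially large multiple of surplus wealth as $d\to\infty$. For $\gamma<1$, the Kalman--Bucy policy is dominated whenever its value is finite, already in the one-stock model of \cite{Yu}.

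Second, for $\gamma>1$ we settle the question for every prior density $\lambda$ with Lipschitz logarithm, proper or not. Its optimal policy is undominated if and only if the diffusion with generator $\Delta+\nabla\log w\cdot\nabla$ is recurrent, where $w(\vt)=\lambda(\vt)(1+|\vt|^2)^{-\gamma-1}$. Third, again for $\gamma>1$, every undominated policy with finite expected utility is the optimal policy of some prior. So filtering is the right method, but the customary initial condition can be the wrong one.

The threshold comes from intermediate consumption. The value function in \cite{Yu} contains a factor $N(\eta)^\gamma$, where $\eta$ is the estimated drift and $N$ is a time integral of Gaussian functions of $\eta$. For $\gamma>1$, an investor with a large estimate spends most of her budget, in present value, within a time of order $|\eta|^{-2}$. Hence $N$ decays only like $|\eta|^{-2}$, and the information that arrives in time to be used is also of order $|\eta|^{-2}$. These two effects produce the weight $|\eta|^{-2\gamma-2}$, which is recurrent exactly when $d\le2\gamma+4$.

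Dominance in one-period mean-variance problems was studied by Jorion \cite{Jor} and by Kan and Zhou \cite{KZ}. The model for our second and third results is Brown's theory \cite{Br71} of admissible estimators of a normal mean. For constant drifts, logarithmic utility of terminal wealth amounts to predictive density estimation under Kullback--Leibler loss. There the critical dimension is two and the generalized Bayes rules form a complete class, by Komaki \cite{Kom} and Brown, George and Xu \cite{BGX}. See \cite{TM} for recent work on recurrence in that problem, and \cite{MO} for dominance under $\alpha$-divergence loss. It is also known that the loss can move the critical dimension: it equals four in a one-period linear control problem, see \cite{BBZ} and the recent paper \cite{MPW}. We know of no earlier result of this kind for a consumption-investment problem. Our proofs borrow Blyth's method \cite{Bly} in the form used in \cite{BH,Eat}, Stein's integration by parts \cite{St81}, and the scheme of the complete class proofs in \cite{Br71,BGX}. The new steps are sharp bounds on how the optimal budget is spread over dates and filter states, and a perturbation of consumption whose first-order effect is an exact divergence.

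Section \ref{s2} sets up the market and removes the habit. Section \ref{s3} computes the Bayes policies and states the results. Section \ref{s4} proves the theorems, and Appendix \ref{app} estimates the gain for constant drifts.

\section{The Gaussian Market and Consumption Habits}\label{s2}
The market consists of a bond with price $1$ and $n$ stocks, traded on $[0,T]$. The stock prices satisfy $dS_t=\mathrm{diag}(S_t)\,\sigma\,dY_t$ with a known invertible matrix $\sigma$, so observing $S$ is the same as observing $Y$. At time $0$ the investor also holds an estimate $\eta$ of an unknown parameter $\vt\in\R^d$. Under the probability $\mathbb{P}_\vt$,
\begin{equation}\label{model}
\eta=\vt+\epsilon,\qquad Y_t=\int_0^t\Phi_s\vt\,ds+Y^0_t,\qquad 0\le t\le T,
\end{equation}
where the law of $(\epsilon,Y^0)$ is known and does not depend on $\vt$. The following assumption is in force throughout.

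\begin{assumption}\label{A}
The function $\Phi:[0,T]\to\R^{n\times d}$ is continuous and $\Phi_0$ has rank $d$. The error $\epsilon$ is centered Gaussian with positive definite covariance $v$, and is independent of $Y^0$. The process $Y^0$ is Gaussian, and its law is equivalent to the Wiener measure $\Q$.
\end{assumption}

The simplest example is a constant drift: $n=d$, $\Phi=I$, $Y^0$ is a Brownian motion and $\eta$ is a past sample mean. In \cite{Yu} there is one stock with volatility $\sigma_S$. Its drift $\mu$ is a hidden Ornstein--Uhlenbeck process, correlated with the stock, with some mean reversion speed $r\ge0$. This is \eqref{model} with $\vt=\mu_0$ and $\Phi_t=e^{-rt}/\sigma_S$. The equivalence of laws follows from the Kalman--Bucy equations and Bene\v{s}' condition, as in \cite[Lemma 4.1]{Yu}. Any number of independent copies of that market is covered as well.

A policy consists of amounts $\pi_t$ invested in the stocks and a consumption rate $c_t$. Both are progressive for the augmented filtration $\mathcal{G}_t=\sigma(\eta)\vee\sigma(Y_s:s\le t)$, with $\int_0^T(|\pi_t|^2+c_t)dt<\infty$. Wealth and habit follow
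\[
dX_t=\pi_t^\top\sigma\,dY_t-c_t\,dt,\qquad dZ_t=(\delta(t)c_t-\alpha(t)Z_t)\,dt,\qquad X_0=x_0,\quad Z_0=z_0\ge0,
\]
where $\alpha,\delta\ge0$ are continuous functions. We require $c\ge Z$ and $X\ge0$. The measures $\mathbb{P}_\vt$ are equivalent on $\mathcal{G}_T$, so the set of policies does not depend on $\vt$. Fix $p<1$ with $p\ne0$, and write $\gamma=1-p$ and $q=1/\gamma$. The expected utility at $\vt$ is
\begin{equation}\label{EU}
\E_\vt\Big[\int_0^T\frac{(c_t-Z_t)^p}{p}\,dt+\frac{X_T^p}{p}\Big].
\end{equation}
The expectation is over both the estimate and the prices.

One policy \emph{dominates} another if its expected utility is at least as large for all $\vt\in\R^d$ and larger for some. It \emph{strictly dominates} the other if its expected utility is larger for all $\vt$. We say ``undominated'' where statisticians say ``admissible'', since the latter word has another meaning in finance.

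The habit can be removed as in \cite{SS,Yu}. Put
\[
m(t)=\int_t^Te^{\int_t^s(\delta(u)-\alpha(u))du}ds,\qquad \omega(t)=1+\delta(t)m(t),
\]
and assume throughout that the \emph{surplus wealth} $\bar x=x_0-m(0)z_0$ is positive. Let $\kappa$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. Let $\E^\Q$ denote integration over $Y$ under $\Q$, with $\eta$ fixed. A \emph{plan} is a progressive process $\xi\ge0$ such that
\begin{equation}\label{budget}
\E^\Q\int\omega(t)\xi_t\,\kappa(dt)\le1\qquad\text{for a.e. }\eta .
\end{equation}
Plans that agree $d\eta\otimes\Q\otimes\kappa$-a.e.\ are identified.

\begin{lemma}\label{reduce}
For any policy, $\xi_t=(c_t-Z_t)/\bar x$ for $t<T$ and $\xi_T=X_T/\bar x$ define a plan. For any plan $\xi$, there is a policy with $c_t-Z_t=\bar x\xi_t$ for $t<T$ and $X_T\ge\bar x\xi_T$.
\end{lemma}
\begin{proof}
Since $m'=-1-(\delta-\alpha)m$, we have $(mZ)'=-Z+\delta m(c-Z)$. Therefore
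\[
\int_0^Tc_t\,dt=m(0)z_0+\int_0^T\omega(t)(c_t-Z_t)\,dt.
\]
Given $\eta$, the process $X+\int_0^\cdot c_t\,dt$ is a nonnegative local martingale under $\Q$, and \eqref{budget} follows.

Conversely, solve $Z'=(\delta-\alpha)Z+\delta\bar x\xi$ and set $c=Z+\bar x\xi$. Let $X_T/\bar x$ be $\xi_T$ plus the slack in \eqref{budget}. Then $X_t=\E^\Q[X_T+\int_t^Tc_s\,ds\,|\,\mathcal{G}_t]$ is nonnegative and $X_0=x_0$. Martingale representation provides $\pi$.
\end{proof}

It is thus enough to compare plans. Their expected utility is $\bar x^pR(\vt,\xi)/p$, where
\[
R(\vt,\xi)=\E_\vt\int\xi_t^p\,\kappa(dt).
\]
Smaller $R$ is better when $p<0$, and larger $R$ is better when $p>0$.

\section{Bayes Policies under Partial Observations}\label{s3}
We write $\br{x}=(1+|x|^2)^{1/2}$, and $\varphi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$. From now on $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, on $p$ and on the prior, but not on $t,\eta,y,\vt$. The notation $A\asymp B$ means $cB\le A\le CB$.

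\subsection{The Filter and Its Power Moments}
By the Feldman--H\'ajek theorem (see \cite{She,Bog}), $\int_0^Tf\cdot dY^0$ has mean $(a,f)$ and variance $(f,(I+K^0)f)$ for $f\in L^2([0,T];\R^n)$. Here $a\in L^2$, the operator $K^0$ is symmetric Hilbert--Schmidt, and $I+K^0\ge cI$.

For $t>0$, let $K^0_t$ be the compression of $K^0$ to $L^2([0,t];\R^n)$, and view $\Phi$ as a map from $\R^d$ into this space. Assumption \ref{A} gives $ctI\le\Phi^*\Phi\le CtI$. Put
\[
a^\eta=\Phi\eta+a,\qquad K_t=K_t^0+\Phi v\Phi^* .
\]
Uniformly in $t$, the Hilbert--Schmidt norm of $K_t$ is bounded, $cI\le I+K_t\le CI$, and
\begin{equation}\label{anorm}
ct|\eta|^2-C\le\|a^\eta\|^2_{L^2[0,t]}\le C(1+t|\eta|^2).
\end{equation}

Let $L^\vt_t$ be the $\Q$-density of the law of $Y|_{[0,t]}$ under $\mathbb{P}_\vt$. It is a continuous $\Q$-martingale, and its logarithm is quadratic in $\vt$. Gaussian conditioning gives
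\begin{equation}\label{bayes}
\varphi_v(\eta-\vt)L^\vt_t=F_t\,\varphi_{v_t}(\vt-\eta_t).
\end{equation}
Here $F_t$ is the $\Q$-density of the Gaussian law under which $\dot Y$ has mean $a^\eta$ and covariance $I+K_t$, and
\[
\eta_t=\eta+v\Phi^*(I+K_t)^{-1}(\dot Y-a^\eta),\qquad v_t=v-v\Phi^*(I+K_t)^{-1}\Phi v .
\]
Linear functionals of $\dot Y$ are understood as Wiener integrals. Thus $(\eta_t,v_t)$ is the Kalman--Bucy filter of $\vt$ started from $(\eta,v)$. Note that $0<v_T\le v_t\le v$ and $|v-v_t|\le Ct$.

\begin{assumption}\label{B}
We have $0<p<1$ and $\E^\Q F_T^q<\infty$.
\end{assumption}

By H\"older's inequality and its converse, the second condition says that the value of the problem with $\vt\sim\mathrm{N}(\eta,v)$ is finite. The next proof shows that it does not depend on $\eta$.

\begin{lemma}\label{gauss}
Let $p<0$ or let Assumption \ref{B} hold. Then $M_t=I+(1-q)K_t\ge cI$, and
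\[
H_t(\eta):=\E^\Q F_t^q=D_t\exp\Big(-\frac{q(1-q)}2(a^\eta,M_t^{-1}a^\eta)\Big),\qquad D_t=\prod_j\frac{(1+\ell_j)^{(1-q)/2}}{(1+(1-q)\ell_j)^{1/2}}\asymp1,
\]
where $\ell_j$ are the eigenvalues of $K_t$. Under $F_t^q\,d\Q/H_t(\eta)$, the vector $\eta_t$ is Gaussian with mean and covariance
\[
\bar\eta_t=\eta-(1-q)v\Phi^*M_t^{-1}a^\eta,\qquad b_t=v\Phi^*(I+K_t)^{-1}M_t^{-1}\Phi v.
\]
In particular, $ctI\le b_t\le CtI$ and $|\bar\eta_t-\eta|^2\le Ct(1+t|\eta|^2)$.
\end{lemma}
\begin{proof}
In an orthonormal eigenbasis of $K_t$, the coordinates $y_j$ of $\dot Y$ are independent standard normal under $\Q$. With $a_j$ the coordinates of $a^\eta$,
\[
F_t=\prod_j(1+\ell_j)^{-1/2}\exp\Big(\frac{y_j^2}2-\frac{(y_j-a_j)^2}{2(1+\ell_j)}\Big).
\]
The $q$-th power of the $j$-th factor is integrable exactly when $m_j=1+(1-q)\ell_j>0$. For $q<1$ we have $m_j\ge q$. Under Assumption \ref{B}, Jensen's inequality forces $m_j>0$ for all $j$. As $m_j\to1$, we get $M_T\ge cI$, and the same bound holds for the compressions $M_t$.

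The $q$-th power of the $j$-th factor has integral $(1+\ell_j)^{(1-q)/2}m_j^{-1/2}\exp(-q(1-q)a_j^2/2m_j)$. It tilts the law of $y_j$ to $\mathrm{N}(qa_j/m_j,(1+\ell_j)/m_j)$. The partial products form a martingale converging to $F_t$ in $L^{\max(1,q)}$, so their $q$-th powers converge in $L^1$. This gives the formulas. The bounds follow from $|\log D_t|\le C\sum\ell_j^2$ and \eqref{anorm}.
\end{proof}

\subsection{The Bayes Plans}
For a measure $\Lambda$ on $\R^d$, put
\[
\lambda_t(y)=\int\varphi_{v_t}(\vt-y)\Lambda(d\vt),\qquad N(\eta)=\E^\Q\int\omega(t)^{1-q}\big(F_t\lambda_t(\eta_t)\big)^q\kappa(dt).
\]
We call $\Lambda$ a \emph{prior} if $0<N<\infty$ a.e. Its mass may be infinite. By \eqref{bayes},
\begin{equation}\label{avg}
\int R(\vt,\xi)\Lambda(d\vt)=\int\Big(\E^\Q\int F_t\lambda_t(\eta_t)\xi_t^p\,\kappa(dt)\Big)d\eta .
\end{equation}
Up to normalization, the inner term divided by $p$ is the posterior expected utility given $\eta$. By H\"older's inequality, its maximum under \eqref{budget} is $N(\eta)^\gamma/p$. The maximum is attained only by the \emph{Bayes plan}
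\begin{equation}\label{plan}
\xi^\Lambda_t=\frac1{N(\eta)}\Big(\frac{F_t\lambda_t(\eta_t)}{\omega(t)}\Big)^q .
\end{equation}

For Lebesgue measure, $\lambda_t\equiv1$ and the investor acts as if $\vt\sim\mathrm{N}(\eta,v)$. We call the resulting plan the \emph{Kalman--Bucy plan} $\xi^{\KB}$. In the setting of \cite[Theorem 3.1]{Yu}, it is the optimal policy found there, with $(\eta_0,\theta_0)=(\eta,v)$.

A positive function is \emph{log-Lipschitz} if its logarithm is Lipschitz on $\R^d$. When $\Lambda$ has a log-Lipschitz density $\lambda$, we write $\xi^\lambda$ for $\xi^\Lambda$. The proofs show that such a $\Lambda$ is a prior whenever $p<0$ or Assumption \ref{B} holds. For a log-Lipschitz weight $w$, define
\[
\capa(w)=\inf\Big\{\int w|\nabla g|^2dx:\ g\text{ Lipschitz with compact support},\ g\ge1\text{ on the unit ball}\Big\}.
\]
The condition $\capa(w)=0$ is the classical criterion for recurrence of the diffusion generated by $\Delta+\nabla\log w\cdot\nabla$, see \cite{Gri}. Only the definition of $\capa(w)$ is used below.

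\subsection{The Main Results}
\begin{theorem}[The Critical Dimension]\label{T1}
If $p<0$, the Kalman--Bucy plan is undominated for $d\le2\gamma+4$ and strictly dominated for $d>2\gamma+4$. Under Assumption \ref{B}, it is strictly dominated for every $d\ge1$.
\end{theorem}

This is the case $\lambda\equiv1$ of the next theorem and its corollary.

\begin{theorem}[The Recurrence Criterion]\label{T2}
Let $\lambda$ be log-Lipschitz.
\begin{itemize}
\item[(1)] Let $p<0$ and $w(\vt)=\lambda(\vt)\br{\vt}^{-2\gamma-2}$. Then $\xi^\lambda$ is undominated if $\capa(w)=0$, and strictly dominated if $\capa(w)>0$.
\item[(2)] Under Assumption \ref{B}, the plan $\xi^\lambda$ is strictly dominated.
\end{itemize}
In both cases $R(\vt,\xi^\lambda)$ is finite for all $\vt$.
\end{theorem}

\begin{corollary}\label{cor}
Let $p<0$, and let $\lambda$ be log-Lipschitz with $\lambda(\vt)\asymp\br{\vt}^{-\beta}$ for some $\beta\in\R$. Then $\xi^\lambda$ is undominated if and only if $d\le2\gamma+4+\beta$.
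\end{corollary}
\begin{proof}
Put $I_\rho=\int_1^\rho r^{\beta+2\gamma+3-d}dr$. The Cauchy--Schwarz inequality along rays gives $\capa(w)\ge c/I_\infty$. The function equal to $1-I_{|x|}/I_\rho$ for $1\le|x|\le\rho$, to $1$ inside and to $0$ outside, gives $\capa(w)\le C/I_\rho$. So $\capa(w)=0$ exactly when $I_\infty=\infty$.
\end{proof}

\begin{theorem}[The Complete Class]\label{T3}
Let $p<0$, and let $\xi$ be a plan with $R(\vt,\xi)<\infty$ for all $\vt$. If $\xi$ is undominated, then $\xi=\xi^\Lambda$ for some prior $\Lambda$. Otherwise, $\xi$ is dominated by an undominated Bayes plan.
\end{theorem}

Above the critical dimension, the Kalman--Bucy plan is therefore strictly dominated by the optimal plan of another prior. Our last result shows that the loss need not be small. In it, the unit of time is the length of the sample from which $\eta$ was computed.

\begin{proposition}\label{gain}
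Let $p<0$, $n=d$, $\Phi=v=I$, and let $Y^0$ be a Brownian motion. There are $C$ and $d_0$, depending only on $p,T,\alpha,\delta$, such that for every $d\ge d_0$ some plan $\xi$ strictly dominates $\xi^{\KB}$ and satisfies
\[
\Big(\frac{R(\vt,\xi^{\KB})}{R(\vt,\xi)}\Big)^{1/|p|}\ge d^{-C}e^{-C|\vt|^2}(1+T)^{d/(2\gamma)},\qquad\vt\in\R^d .
\]
\end{proposition}
The left side is the factor by which the Kalman--Bucy investor's surplus wealth must be multiplied to match the expected utility of $\xi$.

\section{Proofs of The Main Theorems}\label{s4}
Until Section \ref{s43}, $\lambda$ is log-Lipschitz. We often use that $\int A(y)e^{-c|x-y|^2}dy\asymp A(x)$ for any log-Lipschitz $A$. In particular $\lambda_t\asymp\lambda$, and $\log\lambda_t$ inherits the Lipschitz bound of $\log\lambda$. Since $|\varphi_{v_t}(x)-\varphi_v(x)|\le Cte^{-c|x|^2}$, we also have $|\log\lambda_t-\log\lambda_0|\le Ct$. The posterior density
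\[
P_t(y,\vt)=\lambda(\vt)\varphi_{v_t}(\vt-y)/\lambda_t(y)
\]
satisfies
\begin{equation}\label{post}
ce^{-C|\vt-y|^2}\le P_t(y,\vt)\le Ce^{-c|\vt-y|^2}.
\end{equation}

Define the \emph{spending measure} $\nu_\eta=\omega(t)\xi^\lambda_t\,\kappa(dt)\,d\Q$. It is a probability on dates and paths, and we write $\nu_\eta[\,\cdot\,]$ for its expectation. By Lemma \ref{gauss}, under $\nu_\eta$ the pair $(t,\eta_t)$ has density
\begin{equation}\label{f}
f_\eta(t,y)=\omega(t)^{1-q}H_t(\eta)\varphi_{b_t}(y-\bar\eta_t)\lambda_t(y)^q/N(\eta)
\end{equation}
with respect to $\kappa(dt)\,dy$.

The plans are exactly the processes $(1+h)\xi^\lambda$ with $h\ge-1$ progressive and $\nu_\eta[h]\le0$ for a.e.\ $\eta$. By \eqref{plan}, $F_t\lambda_t(\eta_t)(\xi^\lambda_t)^p=N^\gamma\omega\xi^\lambda_t$. Together with \eqref{bayes}, this gives the basic identity
\begin{equation}\label{key}
\lambda(\vt)R\big(\vt,(1+h)\xi^\lambda\big)=\int N(\eta)^\gamma\,\nu_\eta\big[(1+h)^pP_t(\eta_t,\vt)\big]\,d\eta .
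\end{equation}

\subsection{The Case $p<0$}
Here $0<q<1$. Strict convexity of $x^p$ and equivalence of the measures $\mathbb{P}_\vt$ imply the following fact.
\begin{itemize}
\item[(M)] If $\xi'\ne\xi$ and $R(\cdot,\xi')\le R(\cdot,\xi)<\infty$, then $(\xi+\xi')/2$ strictly dominates $\xi$.
\end{itemize}
We begin by locating the spending measure.

\begin{lemma}\label{spend}
We have $N(\eta)\asymp\lambda(\eta)^q\br{\eta}^{-2}$, that is, $N^\gamma\asymp w\br{\eta}^2$. Moreover,
\begin{equation}\label{two}
c\,e^{-Ct|\eta|^2-C|y-\eta|^2/t}\le\frac{t^{d/2}f_\eta(t,y)}{\br{\eta}^2}\le Ce^{-ct|\eta|^2-c|y-\eta|^2/t}.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be the numerator in \eqref{f} multiplied by $t^{d/2}\lambda(\eta)^{-q}$. Lemma \ref{gauss} and \eqref{anorm} give
\[
c\,e^{-Ct|\eta|^2-C|y-\bar\eta_t|^2/t-C|y-\eta|}\le A\le Ce^{-ct|\eta|^2-c|y-\bar\eta_t|^2/t+C|y-\eta|}.
\]
By the bound on $|\bar\eta_t-\eta|$, for every $s\in(0,1)$,
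\[
\frac{s|y-\eta|^2}{2t}-Cs(1+t|\eta|^2)\le\frac{|y-\bar\eta_t|^2}t\le\frac{2|y-\eta|^2}t+C(1+t|\eta|^2).
\]
Choose $s$ so small that the term $Cst|\eta|^2$ is absorbed by $-ct|\eta|^2$. Since $t\le T$, the terms $C|y-\eta|$ are absorbed by the quadratic ones at the cost of a constant. Thus $A$ obeys the two bounds in \eqref{two}. Integrate $t^{-d/2}A$ against $\kappa(dt)\,dy$ and use $\int e^{-ct|\eta|^2}\kappa(dt)\asymp\br{\eta}^{-2}$. This gives the estimate of $N$, and \eqref{two} follows.
\end{proof}

\begin{lemma}\label{learn}
With $P=P_t(\eta_t,\vt)$ and $P'=P_0(\eta,\vt)$,
\[
\nu_\eta[P]\le Ce^{-c|\vt-\eta|^2},\qquad\nu_\eta\Big[\frac{(P-P')^2}{P+P'}\Big]\le C\br{\eta}^{-2}e^{-c|\vt-\eta|^2}.
\]
In particular, $R(\vt,\xi^\lambda)\le C\br{\vt}^{-2\gamma}$.
\end{lemma}
\begin{proof}
Write $\eta_t=y=\eta+\sqrt t\,z$. By \eqref{two}, the law of $(t,z)$ is at most $C\br{\eta}^2e^{-ct|\eta|^2-c|z|^2}\kappa(dt)\,dz$. By \eqref{post} and $t\le T$,
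\[
(P+P')e^{-c|z|^2}\le Ce^{-c'|\vt-\eta|^2-c'|z|^2}
\]
for some $c'>0$. The first bound follows.

For the second, use $|P-P'|\le(P+P')|\log(P/P')|$. The estimates of $v_t$ and $\lambda_t$ give
\[
|\log(P/P')|\le C(t+|y-\eta|)(1+|\vt-\eta|^2+|y-\eta|^2)\le C\sqrt t\,\br{z}^3\br{\vt-\eta}^2 .
\]
It remains to note that $\int te^{-ct|\eta|^2}\kappa(dt)\le C\br{\eta}^{-4}$. The bound on $R$ follows from \eqref{key} with $h=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(1) when $\capa(w)=0$]
Suppose that $\xi^\lambda$ is dominated. By (M), some $\xi=(1+h)\xi^\lambda$ strictly dominates it. Let $g$ be a competitor in the definition of $\capa(w)$. After truncation, $0\le g\le1$. The quantity
\[
\Delta_g=\int g(\vt)^2\lambda(\vt)\big(R(\vt,\xi^\lambda)-R(\vt,\xi)\big)d\vt
\]
is at least the contribution of the unit ball, which is a positive number independent of $g$. We obtain a contradiction by showing that $\Delta_g\le C\int w|\nabla g|^2$.

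Put $u=\int g^2P\,d\vt$ and $u'=\int g^2P'd\vt$. The number $u'$ depends only on $\eta$, and $\nu_\eta[h]\le0$. So \eqref{key} gives
\[
\Delta_g\le\int N^\gamma\,\nu_\eta\big[u-u(1+h)^p-|p|u'h\big]d\eta .
\]
The weighted arithmetic-geometric mean inequality gives $ux^p+|p|u'x\ge\gamma u^q(u')^{1-q}$ for $x>0$. Hence the bracket is at most
\[
\gamma\big(qu+(1-q)u'-u^q(u')^{1-q}\big)\le\gamma(\sqrt u-\sqrt{u'})^2 .
\]
To see the last inequality, add to its left side the nonnegative expression obtained by exchanging $q$ and $1-q$, and use $u^q(u')^{1-q}+u^{1-q}(u')^q\ge2\sqrt{uu'}$.

Let $\bar g=\int gP'd\vt$, so that $\bar g^2\le u'$. Then $u-u'=\int(g^2-\bar g^2)(P-P')d\vt$ and $\int(g+\bar g)^2(P+P')d\vt\le6(u+u')$. By the Cauchy--Schwarz inequality,
\[
(\sqrt u-\sqrt{u'})^2\le6\int(g-\bar g)^2\frac{(P-P')^2}{P+P'}\,d\vt .
\]
Also $(g(\vt)-\bar g)^2\le\int(g(\vt)-g(\vt'))^2P_0(\eta,\vt')d\vt'$. Lemmas \ref{spend} and \ref{learn} now yield
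\begin{align*}
\Delta_g&\le C\iiint w(\eta)\big(g(\vt)-g(\vt')\big)^2e^{-c|\vt-\eta|^2-c|\vt'-\eta|^2}d\eta\,d\vt\,d\vt'\\
&\le C\iint w(\vt)\big(g(\vt+z)-g(\vt)\big)^2e^{-c|z|^2}dz\,d\vt\le C\int w|\nabla g|^2 .
\end{align*}
The last step uses $(g(\vt+z)-g(\vt))^2\le|z|^2\int_0^1|\nabla g(\vt+sz)|^2ds$ and $w(\vt)\le e^{C|z|}w(\vt+sz)$.
\end{proof}

For the converse, we first turn positive capacity into a vector field, and then turn the vector field into a plan.

\begin{lemma}\label{flow}
If $w$ is log-Lipschitz and $\capa(w)>0$, there are a $C^1$ vector field $J$ and a log-Lipschitz function $G$ such that
\begin{equation}\label{JG}
0<G\le-\dv J\le Cw,\qquad|J|^2\le CwG .
\end{equation}
\end{lemma}
\begin{proof}
Take a minimizing sequence $g_j$ for $\capa(w)$ with values in $[0,1]$. The competitors form a convex set, so $\nabla g_j$ is Cauchy in $L^2(w\,dx)$ by the parallelogram law. A subsequence of $g_j$ converges in $H^1_{\rm loc}$ to a function $g_*$ with values in $[0,1]$ and $\int w|\nabla g_*|^2=\capa(w)$.

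If $0\le\zeta\in C_c^\infty$ and $s>0$, then $g_j+s\zeta$ is a competitor. Therefore $\int w\nabla g_*\cdot\nabla\zeta\ge0$. By mollification, this holds for all nonnegative $\zeta\in H^1$ with compact support. Apply it to $\zeta/(1+g_*)$. With $J_0=w\nabla g_*/(1+g_*)$, we obtain
\begin{equation}\label{ric}
\int J_0\cdot\nabla\zeta\ge\int\zeta\,|J_0|^2/w,\qquad0\le\zeta\in C_c^\infty .
\end{equation}

Let $\chi(x)=e^{-L\br{x}}$, where $L$ exceeds the Lipschitz constant of $\log w$. Then $w*\chi\le Cw$ and $|\nabla\chi|\le L\chi$. Define $J=J_0*\chi$ and $G=(|J_0|^2/w)*\chi$. Since $|J_0|^2/w$ is integrable and nonzero, $G$ is finite, positive and log-Lipschitz. The Cauchy--Schwarz inequality gives
\[
(|J_0|*\chi)^2\le G\cdot(w*\chi)\le CwG.
\]
Hence $J$ is $C^1$ and $|J|^2\le CwG$. The same bound allows us to take $\zeta=\chi(x-\cdot)$ in \eqref{ric}, by a cutoff argument. Thus $G\le-\dv J\le L\,|J_0|*\chi\le C\sqrt{wG}$. This implies $G\le Cw$, and then $-\dv J\le Cw$.
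\end{proof}

Fix $t_0\in(0,T)$, a smooth probability density $\psi$ supported in $[1/2,1]$, and a smooth compactly supported probability density $k$ on $\R^d$. Put $\tau=t_0\br{\eta}^{-2}$ and $z=(y-\eta)/\sqrt t$. Define
\[
k_\eta(t,y)=\tau^{-1}\psi(t/\tau)\,t^{-d/2}k(z),\qquad\bar P(\eta,\vt)=\iint k_\eta(t,y)P_t(y,\vt)\,dt\,dy .
\]
Each $k_\eta$ is a probability density on $(0,T)\times\R^d$. Since $|\nabla\tau|\le\tau\le T$,
\begin{equation}\label{kb}
k_\eta+|\nabla_\eta k_\eta|\le C\tau^{-3/2}t^{-d/2}\big(k(z)+|\nabla k(z)|\big)\mathbf{1}_{\{\tau/2\le t\le\tau\}},
\end{equation}
where $C$ depends only on $\psi$ and $T$. Given $J$ and $G$ satisfying \eqref{JG}, set
\begin{equation}\label{h}
h_t=\frac{J(\eta)\cdot\nabla_\eta k_\eta(t,y)-\frac12G(\eta)k_\eta(t,y)}{N(\eta)^\gamma f_\eta(t,y)}\bigg|_{y=\eta_t}.
\end{equation}

\begin{lemma}\label{improve}
Suppose that $|h|\le B$ and
\begin{equation}\label{second}
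\int N^\gamma\,\nu_\eta\big[h^2P_t(\eta_t,\vt)\big]d\eta\le B\int G(\eta)\bar P(\eta,\vt)\,d\eta\qquad\text{for all }\vt .
\end{equation}
Let $\varepsilon=c_p/B$, where $c_p>0$ is a small constant depending only on $p$. Then $(1+\varepsilon h)\xi^\lambda$ is a plan that strictly dominates $\xi^\lambda$. Its slack in \eqref{budget} is $\varepsilon G/(2N^\gamma)$.
\end{lemma}
\begin{proof}
Since $k_\eta$ has mass one for every $\eta$, we have $\nu_\eta[h]=-G/(2N^\gamma)$. With $c_p\le1/2$, we therefore get a plan with the stated slack. Next,
\[
N^\gamma\nu_\eta[hP_t(\eta_t,\vt)]=J\cdot\nabla_\eta\bar P-\tfrac12G\bar P .
\]
For fixed $\vt$, both $\bar P$ and $\nabla_\eta\bar P$ have Gaussian decay in $\eta$, by \eqref{post} and \eqref{kb}. The functions $J$ and $\dv J$ grow at most exponentially. Integration by parts gives
\[
\int J\cdot\nabla_\eta\bar P\,d\eta=-\int\bar P\dv J\,d\eta\ge\int G\bar P\,d\eta .
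\]
For $|x|\le1/2$ we have $(1+x)^p\le1+px+C_px^2$. By \eqref{key} and \eqref{second},
\[
\lambda(\vt)\Big(R(\vt,\xi^\lambda)-R\big(\vt,(1+\varepsilon h)\xi^\lambda\big)\Big)\ge\Big(\frac{|p|\varepsilon}2-C_pB\varepsilon^2\Big)\int G\bar P\,d\eta .
\]
This is positive for every $\vt$ when $c_p<|p|/(2C_p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(1) when $\capa(w)>0$]
Take $J$ and $G$ from Lemma \ref{flow}. On the support of $k_\eta$, both $t|\eta|^2$ and $|z|$ are bounded. So \eqref{two} gives $f_\eta\ge c\tau^{-1}t^{-d/2}$ there. Also $N^\gamma\asymp w/\tau$ by Lemma \ref{spend}, and $(|J|+G)^2\le CwG$ by \eqref{JG}. From \eqref{kb} we get
\[
h^2\le C\tau(|J|+G)^2/w^2\le C\tau G/w .
\]
Thus $h$ is bounded and $N^\gamma h^2\le CG(\eta)$. By Lemma \ref{learn}, the left side of \eqref{second} is at most $CG(\vt)$. By \eqref{post}, $\bar P\ge ce^{-C|\vt-\eta|^2}$, so $\int G\bar P\,d\eta\ge cG(\vt)$. Hence Lemma \ref{improve} applies.
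\end{proof}

\begin{remark}\label{expl}
For $\lambda\equiv1$ and $d>2\gamma+4$, one can take $J(\eta)=-\eta\br{\eta}^{-2\gamma-4}$. Indeed,
\[
-\dv J=\Big(d-(2\gamma+4)\frac{|\eta|^2}{\br{\eta}^2}\Big)\br{\eta}^{-2\gamma-4},
\]
so \eqref{JG} holds with $G=(d-2\gamma-4)\br{\eta}^{-2\gamma-4}$. The improvement \eqref{h} of the Kalman--Bucy plan is then fully explicit.
\end{remark}

\begin{remark}
Suppose that only terminal wealth is valued, so that $\kappa$ is the unit mass at $T$. The proof of Lemma \ref{spend} then gives $N\le C\lambda^qe^{-c|\eta|^2}$. The minimum $\int N^\gamma d\eta$ of \eqref{avg} is finite, so its unique minimizer $\xi^\lambda$ is undominated in every dimension. For $p<0$, the paradox is thus caused by intermediate consumption.
\end{remark}

\subsection{The Case $0<p<1$}
Now $q>1$, and it is enough to change terminal wealth.

\begin{proof}[Proof of Theorem \ref{T2}(2)]
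By \eqref{bayes} and Assumption \ref{B}, $L^\vt_T\in L^q(\Q)$. H\"older's inequality and \eqref{budget} then show that $R(\vt,\xi)$ is finite for every plan.

Write $x=\bar\eta_T$. By Lemma \ref{gauss}, $x$ is an affine function of $\eta$ with linear part $v\big(v^{-1}+(q-1)\Phi^*M_T^{-1}\Phi\big)$, which is invertible. The same lemma and \eqref{anorm} give $H_T(\eta)\ge ce^{c|\eta|^2}$. The process $F_t\lambda_t(\eta_t)=\int\varphi_v(\eta-\vt)L^\vt_t\lambda(\vt)d\vt$ is a $\Q$-martingale. Hence
\[
N(\eta)\le C\,\E^\Q\big(F_T\lambda_T(\eta_T)\big)^q\le CH_T(\eta)\lambda(x)^q<\infty .
\]
For $|y-x|\le1$, formula \eqref{f} gives $Nf_\eta(T,y)\ge cH_T(\eta)\lambda(x)^q$. Since $\gamma<1$, it follows that
\begin{equation}\label{grow}
N^\gamma f_\eta(T,y)\ge c\big(H_T(\eta)\lambda(x)^q\big)^\gamma\ge ce^{c|x|^2},\qquad|y-x|\le1 .
\end{equation}

Let $k$ be a smooth probability density supported in the unit ball. Put $h_t=0$ for $t<T$ and
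\[
h_T=\frac{x\cdot\nabla k(\eta_T-x)}{N^\gamma f_\eta(T,\eta_T)} .
\]
Then $\nu_\eta[h]=0$, and $h$ is bounded by \eqref{grow}. Let $\tilde P(x,\vt)=\int k(y-x)P_T(y,\vt)dy$. The measure $d\eta$ is a constant multiple of $dx$. Integration by parts, \eqref{post} and \eqref{grow} give, uniformly in $\vt$,
\begin{align*}
\int N^\gamma\nu_\eta[hP_t(\eta_t,\vt)]\,d\eta&=-\int x\cdot\nabla_x\tilde P\,d\eta=d\int\tilde P\,d\eta\ge c,\\
\int N^\gamma\nu_\eta[h^2P_t(\eta_t,\vt)]\,d\eta&\le C\int|x|^2e^{-c|x|^2}d\eta\le C .
\end{align*}
Use $(1+s)^p\ge1+ps-Cs^2$ for $|s|\le1/2$ in \eqref{key}. For small $\varepsilon>0$ and all $\vt$,
\[
\lambda(\vt)\Big(R\big(\vt,(1+\varepsilon h)\xi^\lambda\big)-R(\vt,\xi^\lambda)\Big)\ge c\varepsilon-C\varepsilon^2>0 .\qedhere
\]
\end{proof}

\subsection{The Complete Class}\label{s43}
Let $p<0$ again. Besides (M), we use two facts.

First, plans are bounded in $L^1(\varphi_I(\eta)d\eta\otimes\Q\otimes\kappa)$. By \cite[Lemma A1.1]{DS}, any sequence of nonnegative measurable functions has forward convex combinations that converge a.e. Apply this to plans $\xi^j$. By Fatou's lemma and convexity, the limit is a plan $\xi'$ with
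\begin{equation}\label{kom}
R(\vt,\xi')\le\limsup_jR(\vt,\xi^j)\qquad\text{for all }\vt .
\end{equation}

Second, $\exp(\frac12\vt\cdot v_T^{-1}\vt)R(\vt,\xi)$ is convex in $\vt$, by \eqref{bayes} and $v_T^{-1}\ge v_t^{-1}$. So if $R(\cdot,\xi)$ is finite on a dense set, it is finite and continuous everywhere.

\begin{proof}[Proof of Theorem \ref{T3}]
By \eqref{kom}, $R(0,\cdot)$ attains its minimum among the plans $\xi'$ with $R(\cdot,\xi')\le R(\cdot,\xi)$. The minimizer is undominated by (M). It therefore suffices to prove the first assertion. Let $\xi$ be undominated, and let $(\vt_i)$ be dense in $\R^d$.

\emph{Step 1: finite priors.} By \eqref{kom}, some plan $\xi^j$ minimizes $\max_{i\le j}\big(R(\vt_i,\cdot)-R(\vt_i,\xi)\big)$. Call the minimum $r_j$, so that $r_j\le0$. The convex set
\[
\big\{s\in\R^j:\text{ for some plan }\xi',\ s_i\ge R(\vt_i,\xi')-R(\vt_i,\xi)\text{ for all }i\le j\big\}
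\]
does not meet $(-\infty,r_j)^j$. By separation, there is a probability $\Lambda_j$ on $\{\vt_1,\dots,\vt_j\}$ such that $\xi^j$ minimizes $\int R(\vt,\cdot)\Lambda_j(d\vt)$ among the plans for which $R$ is finite at these points.

This restriction can be dropped. Mixing any plan with a fraction $s$ of a positive constant plan makes $R$ finite, and multiplies it by at most $(1-s)^p$. The measure $\Lambda_j$ is a prior by Jensen's inequality. Hence $\xi^j=\xi^{\Lambda_j}$ by \eqref{avg}.

\emph{Step 2: $\xi^j\to\xi$ in measure for $\mathbb{P}_{\vt_1}\otimes\kappa$.} Suppose not. Plans are bounded in measure, so there are $\varepsilon,B>0$ and a subsequence along which the set $\{|\xi^j-\xi|>\varepsilon,\ \xi^j\vee\xi\le B\}$ has measure at least $\varepsilon$. The function $x^p$ is uniformly convex on $(0,B]$. Along this subsequence,
\[
R\big(\vt_1,\tfrac12(\xi^j+\xi)\big)\le R(\vt_1,\xi)-c,\qquad R\big(\vt_i,\tfrac12(\xi^j+\xi)\big)\le R(\vt_i,\xi)\quad\text{for }i\le j .
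\]
Apply \eqref{kom} to these midpoints. By continuity in $\vt$, the resulting plan dominates $\xi$, a contradiction.

\emph{Step 3: the limiting prior.} Pass to a subsequence with $\xi^j\to\xi$ a.e. Note that $0<\xi<\infty$ a.e., by \eqref{budget} and the finiteness of $R$. Let $\lambda^j_t$ and $N_j$ correspond to $\Lambda_j$. By \eqref{plan}, for a.e.\ $\eta$,
\begin{equation}\label{conv}
\lambda^j_t(\eta_t)/N_j(\eta)^\gamma\to\omega(t)\xi_t^\gamma/F_t\in(0,\infty),\qquad\Q\otimes\kappa\text{-a.e.}
\end{equation}
Fix one such $\eta^*$, and rescale $\Lambda_j$ so that $N_j(\eta^*)=1$. This does not change $\xi^{\Lambda_j}$. For $t>0$, the law of $\eta_t$ under $\Q$ is a nondegenerate Gaussian. So for $\kappa$-a.e.\ $t$, the sequence $\lambda^j_t(y)$ has a finite positive limit for a.e.\ $y$.

For such $t$, the function $e^{y\cdot v_t^{-1}y/2}\lambda^j_t(y)$ is the Laplace transform of the measure $\varphi_{v_t}(\vt)\Lambda_j(d\vt)$ at $v_t^{-1}y$. It is convex in $y$, and hence bounded in $j$ for every $y$. Thus every exponential moment of these measures is bounded in $j$. A subsequence of $\Lambda_j$ converges vaguely to a measure $\Lambda$. By uniform integrability, $\lambda^j_t(y)\to\lambda_t(y)\in(0,\infty)$ for all such $t$ and all $y$.

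Now \eqref{conv} shows that $N_j(\eta)$ has a limit $\tilde N(\eta)\in(0,\infty)$ for a.e.\ $\eta$, and that $\xi_t=(F_t\lambda_t(\eta_t)/\omega(t))^q/\tilde N$. The budget constraint gives $N\le\tilde N$. So $\Lambda$ is a prior and $\xi\le\xi^\Lambda$. Since $\xi$ is undominated, $\xi=\xi^\Lambda$.
\end{proof}

\appendix
\section{Explicit Estimates for Constant Drifts}\label{app}
We prove Proposition \ref{gain} by tracking the dimension in Lemma \ref{improve}. In this appendix, constants depend only on $p,T,\alpha,\delta$. We assume that $d\ge2\gamma+5$ and $d^{-2}<T$.

\subsection{The Coefficients}
The only nonzero eigenvalue of $K_t$ is $t$, with multiplicity $d$. With $\varrho_t=1+(1-q)t$, Lemma \ref{gauss} gives
\[
v_t=\frac I{1+t},\quad b_t=\frac{tI}{(1+t)\varrho_t},\quad\bar\eta_t=\frac\eta{\varrho_t},\quad H_t(\eta)=\Big(\frac{(1+t)^{1-q}}{\varrho_t}\Big)^{d/2}e^{-q(1-q)t|\eta|^2/(2\varrho_t)} .
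\]
Take $t_0=d^{-2}$, so that $\tau=d^{-2}\br{\eta}^{-2}$. We have $(1+t)^{1-q}\le\varrho_t$ for all $t$, and $H_t\ge c$ for $t\le\tau$. Hence
\begin{equation}\label{Nd}
c\tau\le N(\eta)\le C\br{\eta}^{-2}.
\end{equation}

\subsection{The Dominating Plan}
Take $J$ as in Remark \ref{expl}, and $G=\br{\eta}^{-2\gamma-4}$. Fix a smooth function $\zeta$ with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. Let $k(z)=c_d\varphi_I(z)\zeta(|z|^2/d)$. The normalizing constant $c_d$ lies in $[1,2]$ by Markov's inequality, so $k+|\nabla k|\le C\sqrt d\,\varphi_I$.

On the support of $k_\eta$ we have $t\le d^{-2}$, $\sqrt t|\eta|\le1/d$ and $|z|\le2\sqrt d$. Therefore
\[
\varphi_{b_t}(y-\bar\eta_t)\ge(2\pi t)^{-d/2}\exp\Big(-\tfrac12(1+t)^2\big(|z|+\sqrt t|\eta|\big)^2\Big)\ge c\,t^{-d/2}\varphi_I(z),
\]
and $f_\eta\ge c\br{\eta}^2t^{-d/2}\varphi_I(z)$ there. From \eqref{kb}, \eqref{h} and \eqref{Nd},
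\[
|h|\le d^C\br{\eta}^{-2},\qquad N^\gamma h^2\le d^CG(\eta).
\]

On the same support $|y-\eta|\le2/\sqrt d$. So $P_t(y,\vt)=\varphi_{v_t}(\vt-y)$ satisfies
\[
c\,\varphi_I(\vt-\eta)\mathbf{1}_{\{|\vt-\eta|\le2\sqrt d\}}\le P_t(y,\vt)\le C\varphi_I(\vt-\eta)e^{2|\vt-\eta|/\sqrt d}.
\]
Both $G(\eta)/G(\vt)$ and its inverse are at most $(2\br{\vt-\eta})^{2\gamma+4}$. A standard normal vector $\epsilon$ in $\R^d$ satisfies $\mathbb{P}(|\epsilon|\le2\sqrt d)\ge3/4$ and $\E[\br{\epsilon}^{2\gamma+4}e^{2|\epsilon|/\sqrt d}]\le d^C$. Hence the left side of \eqref{second} is at most $d^CG(\vt)$, while $\int G\bar P\,d\eta\ge d^{-C}G(\vt)$.

Lemma \ref{improve} thus applies with $B=d^C$. It gives a strictly dominating plan with slack at least $d^{-C}\br{\eta}^{-4}$. Spend the slack on a stream that is constant in time. The resulting plan $\xi$ still strictly dominates $\xi^{\KB}$, and $\xi\ge d^{-C}\br{\eta}^{-4}$. Consequently
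\begin{equation}\label{up}
R(\vt,\xi)^{1/|p|}\le d^C\br{\vt}^4 .
\end{equation}

\subsection{The Kalman--Bucy Plan}
We have $\xi^{\KB}_T=F_T^q/N(\eta)$ and $F_T=\varphi_{T(1+T)I}(Y_T-T\eta)/\varphi_{TI}(Y_T)$. Under $\mathbb{P}_\vt$, the vector $Y_T-T\eta$ has law $\mathrm{N}(0,T(1+T)I)$ and $Y_T$ has law $\mathrm{N}(T\vt,TI)$. Therefore
\[
\E_\vt\log F_T=-\frac d2\log(1+T)+\frac T2|\vt|^2 .
\]
Jensen's inequality and \eqref{Nd} give
\[
R(\vt,\xi^{\KB})^{1/|p|}\ge\exp\big(-\E_\vt\log\xi^{\KB}_T\big)\ge\frac{c\,(1+T)^{qd/2}e^{-qT|\vt|^2/2}}{d^2(1+d+|\vt|^2)} .
\]
Dividing by \eqref{up} proves Proposition \ref{gain}.\qed

\begin{thebibliography}{99}
\bibitem{Bar} N. Barberis, \emph{Investing for the long run when returns are predictable}, J. Finance \textbf{55} (2000), 225--264.
\bibitem{BBZ} J. O. Berger, L. M. Berliner and A. Zaman, \emph{General admissibility and inadmissibility results for estimation in a control problem}, Ann. Statist. \textbf{10} (1982), 838--856.
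\bibitem{BDL} T. Bj\"ork, M. H. A. Davis and C. Land\'en, \emph{Optimal investment under partial information}, Math. Methods Oper. Res. \textbf{71} (2010), 371--399.
\bibitem{Bly} C. R. Blyth, \emph{On minimax statistical decision procedures and their admissibility}, Ann. Math. Statist. \textbf{22} (1951), 22--42.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{BS} S. Brendle, \emph{Portfolio selection under incomplete information}, Stochastic Process. Appl. \textbf{116} (2006), 701--723.
\bibitem{Bren} M. J. Brennan, \emph{The role of learning in dynamic portfolio decisions}, European Finance Review \textbf{1} (1998), 295--306.
\bibitem{Br71} L. D. Brown, \emph{Admissible estimators, recurrent diffusions, and insoluble boundary value problems}, Ann. Math. Statist. \textbf{42} (1971), 855--903.
\bibitem{BGX} L. D. Brown, E. I. George and X. Xu, \emph{Admissible predictive density estimation}, Ann. Statist. \textbf{36} (2008), 1156--1170.
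\bibitem{BH} L. D. Brown and J. T. Hwang, \emph{A unified admissibility proof}, Statistical Decision Theory and Related Topics III, vol. 1, Academic Press, 1982, 205--230.
\bibitem{Con} G. M. Constantinides, \emph{Habit formation: a resolution of the equity premium puzzle}, J. Political Economy \textbf{98} (1990), 519--543.
\bibitem{DS} F. Delbaen and W. Schachermayer, \emph{A general version of the fundamental theorem of asset pricing}, Math. Ann. \textbf{300} (1994), 463--520.
\bibitem{DZ} J. B. Detemple and F. Zapatero, \emph{Optimal consumption-portfolio policies with habit formation}, Math. Finance \textbf{2} (1992), 251--274.
\bibitem{Eat} M. L. Eaton, \emph{A statistical diptych: admissible inferences---recurrence of symmetric Markov chains}, Ann. Statist. \textbf{20} (1992), 1147--1179.
\bibitem{Gri} A. Grigor'yan, \emph{Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds}, Bull. Amer. Math. Soc. \textbf{36} (1999), 135--249.
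\bibitem{Jor} P. Jorion, \emph{Bayes--Stein estimation for portfolio analysis}, J. Financial Quant. Anal. \textbf{21} (1986), 279--292.
\bibitem{KZ} R. Kan and G. Zhou, \emph{Optimal portfolio choice with parameter uncertainty}, J. Financial Quant. Anal. \textbf{42} (2007), 621--656.
\bibitem{Kom} F. Komaki, \emph{A shrinkage predictive distribution for multivariate normal observables}, Biometrika \textbf{88} (2001), 859--864.
\bibitem{Lak} P. Lakner, \emph{Optimal trading strategy for an investor: the case of partial information}, Stochastic Process. Appl. \textbf{76} (1998), 77--97.
\bibitem{MO} Y. Maruyama and T. Ohnishi, \emph{Harmonic Bayesian prediction under $\alpha$-divergence}, arXiv:1605.05899.
\bibitem{MPW} J. L. Montiel Olea, M. Plagborg-M{\o}ller and C. K. Wolf, \emph{Optimal policy with noisy sufficient statistics}, arXiv:2610.40582.
\bibitem{SS} M. Schroder and C. Skiadas, \emph{An isomorphism between asset pricing models with and without linear habit formation}, Rev. Financial Stud. \textbf{15} (2002), 1189--1221.
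\bibitem{She} L. A. Shepp, \emph{Radon--Nikodym derivatives of Gaussian measures}, Ann. Math. Statist. \textbf{37} (1966), 321--354.
\bibitem{St56} C. Stein, \emph{Inadmissibility of the usual estimator for the mean of a multivariate normal distribution}, Proc. Third Berkeley Symp. Math. Statist. Probab., vol. 1, 1956, 197--206.
\bibitem{St81} C. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist. \textbf{9} (1981), 1135--1151.
\bibitem{TM} K. Takanashi and K. McAlinn, \emph{An entropy-energy identity for predictive Kullback--Leibler regret in infinitely divisible location models}, arXiv:2605.27253.
\bibitem{Yu} X. Yu, \emph{An explicit example of optimal portfolio-consumption choices with habit formation and partial observations}, arXiv:1112.2939.
\end{thebibliography}

\end{document}
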